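# Generalized Legendre Necessary Conditions of All Orders for Fractional Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak local minima of a Riemann–Liouville integral of order $\beta>0$ whose integrand depends on a Caputo derivative of order $0<\alpha<1$. The Legendre condition gives no information in directions where $L_{yy}$ vanishes. Without additional hypotheses, we prove a sector condition on $L_{yx}$ in these directions. The two conditions begin a chain of algebraic conditions, which for sufficiently smooth data are necessary up to order $\lceil 1/\alpha\rceil$ and for no higher order. At the final point a stronger condition holds, whose form depends on the sign of $\beta-\alpha$. For smooth coefficients we obtain conditions of all orders and, when the degeneracy has finite order, prove that they cannot be strengthened locally. Examples are given.

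**Keywords** Fractional calculus of variations · Legendre condition · Goh condition · Singular extremal · Caputo derivative

## 1 Introduction

Legendre's condition $L_{yy}\ge0$, found in 1786, is the oldest second-order test in the calculus of variations. It is inconclusive when $L_{yy}$ is singular, and empty when the integrand is affine in the velocity. For ordinary derivatives, the conditions that take its place were found by Kelley [8] and Goh [5] and extended to higher orders, notably by Krener [9]; see also [1, Ch. 20].

In the fractional theory, a Legendre condition was first considered by Lazo and Torres [10]. Ferreira [4] showed why the functional should itself be a fractional integral, which leads to
$$J(x)=\int_{t_0}^{t_1}(t_1-t)^{\beta-1}L\big(t,x(t),({}^cD^\alpha_{t_0+}x)(t)\big)\,dt .$$
Bourdin and Ferreira [3] proved the Legendre condition for $J$ under endpoint constraints by Ekeland's principle. They also observed that a nonzero function and its Caputo derivative cannot both have compact support. Yusubov, Yusubov and Mahmudov [20, Theorem 4.2] proved the condition for weak local minima with fixed ends by a direct variation, and treated the Weierstrass condition in [21].

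The closest works on the degenerate case are those of Yusubov and Mahmudov [16–19] on singular controls of Caputo systems. They derive a further condition when the maximum principle or the Legendre–Clebsch condition degenerates. In [19], for example, the right end is free and the effect of a needle variation of width $\varepsilon$ is expanded to order $\varepsilon^{1+\alpha}$. Write $P=L_{yy}$, $Q=L_{yx}$, $R=L_{xx}$ along the minimizer. In our setting such an expansion corresponds to $\langle Qz,z\rangle\ge0$ for *real* degenerate directions $z$, and that part of Theorem 4.1 should be credited to these works.

We ask what the full set of pointwise restrictions on $P,Q,R$ is. Our results strengthen [20, Theorem 4.2] as follows.

(i) Under the hypotheses of that theorem, for almost every $t$ and every *complex* $z\in\ker P(t)$, the number $\langle Q(t)z,z\rangle$ lies in the sector $|\arg\zeta|\le\pi(1-\alpha)/2$. For scalar problems, the first nonzero number among $P(t),Q(t),R(t)$ is positive almost everywhere (Theorem 4.1).

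(ii) At points of sufficient smoothness,
$$P+s\big(e^{-i\pi\alpha/2}Q+e^{i\pi\alpha/2}Q^T\big)+s^2R\ \ge\ -Cs^{k+1}\,\mathrm{Id}\qquad(s\to0+)$$
with $k=\lceil1/\alpha\rceil$. The Legendre condition is the case $k=0$. For every $\alpha$ and $\beta$, no larger $k$ is possible (Theorems 4.2 and 4.3).

(iii) At $t_1$ the sector narrows if $\alpha<\beta<1$, becomes a half-line if $\beta=\alpha$, and reduces to the origin if $\beta<\alpha$ (Theorem 4.4).

(iv) For smooth coefficients, an elimination of at most $n$ steps gives the conditions of all orders on a dense open set. If it produces $n$ nonzero pivots, any coefficients satisfying these conditions occur along a strict minimizer of some problem (Theorem 4.5).

Several ideas are borrowed. Deriving such conditions from finiteness of the index of the second variation is standard in geometric control [1]. The matrix in (ii) is an analogue of the Popov function of linear-quadratic theory [15]. In (iv) we use the usual pseudodifferential calculus, and the converse rests on the observation from [3] quoted above.

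Section 2 fixes notation and recalls known facts. Section 3 contains three lemmas. The theorems and examples are in Section 4.

## 2 Notations and basics from fractional and Fourier analysis

Throughout, $0<\alpha<1$, $\beta>0$, and
$$\theta=\frac{\pi\alpha}2,\qquad w(t)=(t_1-t)^{\beta-1},\qquad \Sigma=\{\zeta\in\mathbb C:\ |\operatorname{Im}\zeta|\sin\theta\le \operatorname{Re}\zeta\,\cos\theta\}.$$
Thus $\zeta\in\Sigma$ means that $\operatorname{Re}(e^{\pm i\theta}\zeta)\ge0$ for both signs.

We write $\langle a,b\rangle=\sum a_j\bar b_j$, $(f,g)=\int\langle f,g\rangle\,dt$ and $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$. The norm of $H^s(\mathbb R)$ is given by $\|f\|_s^2=\frac1{2\pi}\int(1+\xi^2)^s|\hat f|^2d\xi$. Put $\mathcal D=C_c^\infty(\mathbb R)$ and $\mathcal S_+=\{\phi:\hat\phi\in C_c^\infty(0,\infty)\}$. Functions given on an interval are extended by zero. The letters $c,C$ denote positive constants.

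**Definition 2.1.** For $\gamma>0$ let
$$(I^\gamma f)(t)=\frac1{\Gamma(\gamma)}\int_{-\infty}^t(t-\tau)^{\gamma-1}f(\tau)\,d\tau,$$
and let $I^0f=f$. The space $PC^\alpha$ consists of the functions $x=x(t_0)+I^\alpha u$ with $u:[t_0,t_1]\to\mathbb R^n$ piecewise continuous. Here $u={}^cD^\alpha_{t_0+}x$, and the norm is $\sup|x|+\sup|u|$.

**Proposition 2.1** ([11, §7]). *The kernel of $I^\alpha$ has Fourier transform $(i\xi)^{-\alpha}=|\xi|^{-\alpha}e^{-i\theta\operatorname{sgn}\xi}$. If $f$ is polynomially bounded and vanishes for $t<0$, then $\widehat{e^{-t}I^\gamma f}=(1+i\xi)^{-\gamma}\,\widehat{e^{-t}f}$.*

**Proposition 2.2.** *(a) (Rellich; [7, Ch. II, §6]) A Hermitian matrix depending analytically on a real parameter has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.*

*(b) ([12]) For $|s|<1/2$, multiplication by the indicator of an interval is bounded on $H^s(\mathbb R)$, uniformly in the interval.*

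**Definition 2.2.** A *series* on an open interval $U$ is a formal sum $a=\sum_\lambda a_\lambda(t)\xi^{-\lambda}$ with smooth complex matrix coefficients. The exponents $\lambda$ are real, and only finitely many lie below any given bound. Product and adjoint are defined by
$$a\circ b=\sum_{j\ge0}\frac{(-i)^j}{j!}\,\partial_\xi^ja\;\partial_t^jb,\qquad a^\dagger=\sum_{j\ge0}\frac{(-i)^j}{j!}\,\partial_\xi^j\partial_t^ja^* .$$
The product is associative and $(a\circ b)^\dagger=b^\dagger\circ a^\dagger$. Dots will denote terms with larger exponents.

**Proposition 2.3** ([6, §18.1], [13, Ch. II]). *A series $a$ with least exponent $\lambda$ is the expansion, as $\xi\to+\infty$, of a symbol $p$ satisfying $p(t,-\xi)=\overline{p(t,\xi)}$. It defines a properly supported pseudodifferential operator $\operatorname{Op}(a)$ on $U$, unique modulo operators with smooth kernel. Modulo such operators, $\circ$ and $\dagger$ correspond to composition and adjoint.*

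*The operator $\operatorname{Op}(a)$ maps $H^s_{\rm comp}$ continuously to $H^{s+\lambda}_{\rm comp}$, and its kernel is smooth off the diagonal. If $a=g(t)\xi^{-\lambda}+\cdots$ is scalar with $g>0$, then for every compact $K\subset U$ and every $N$, Gårding's inequality holds:*
$$\operatorname{Re}(\operatorname{Op}(a)v,v)\ge c\|v\|^2_{-\lambda/2}-C\|v\|^2_{-N},\qquad v\in C_c^\infty(K).\tag{1}$$

## 3 The fundamental lemmas for the second variation

The first lemma allows us to ignore the final constraint when constructing variations.

**Lemma 3.1.** *Let $V=\mathcal D$ or $V=\mathcal S_+$. Let $m$ be a real function, continuous for $\xi\neq0$; if $V=\mathcal D$, let it also be locally integrable and of polynomial growth. Let $B_\varepsilon$ be Hermitian forms on $V$, each nonnegative on a subspace of codimension at most $d$, where $d$ is independent of $\varepsilon$. Suppose that*
$$\lim_{\varepsilon\to0+}B_\varepsilon(\phi)=B(\phi):=\int m|\hat\phi|^2d\xi\qquad\text{for all }\phi\in V.$$
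*Then $m(\xi)\ge0$ for all $\xi\ne0$ if $V=\mathcal D$, and for all $\xi>0$ if $V=\mathcal S_+$.*

*Proof.* Suppose that $B(\phi)<0$, and put $\phi_j=\phi(\cdot-jN)$ for $j=0,\dots,d$. By the Riemann–Lebesgue lemma, the matrix $(B(\phi_j,\phi_l))$ tends to $B(\phi)\mathrm{Id}$ as $N\to\infty$. Fix $N$ for which it is negative definite. By polarization, $(B_\varepsilon(\phi_j,\phi_l))$ is negative definite for small $\varepsilon$. So $B_\varepsilon$ is negative definite on a space of dimension $d+1$, which is impossible.

Hence $B\ge0$ on $V$. If $V=\mathcal D$, this extends by density to the Schwartz space. In either case we conclude by taking $\hat\phi$ supported near the given point. ∎

**Lemma 3.2.** *Let $a=a^\dagger$ be an $n\times n$ series with nonnegative exponents. Every open subinterval of its domain contains an open interval on which*
$$b^\dagger\circ a\circ b=\operatorname{diag}(d_1,\dots,d_r,0,\dots,0),\qquad d_j=g_j(t)\xi^{-\lambda_j}+\cdots.\tag{2}$$
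*Here $b$ is invertible, $b$ and $b^{-1}$ have nonnegative exponents, $0\le\lambda_1\le\dots\le\lambda_r$, and the $g_j$ are real and have no zeros.*

*Proof.* If $a=0$ on the subinterval, take $r=0$. Otherwise let $\lambda_1$ be the least exponent occurring there. The matrix $a_{\lambda_1}$ is Hermitian. After a constant change of basis and a shrinking of the interval, its first diagonal entry $g_1$ has no zeros.

Split $a$ into blocks with $a_{11}$ scalar. The products of $a_{11}$ with $g_1^{-1}\xi^{\lambda_1}$, in either order, differ from $1$ by series with positive exponents. So $a_{11}$ is invertible by a Neumann series. Put
$$b=\begin{pmatrix}1&-a_{11}^{-1}\circ a_{12}\\0&\mathrm{Id}\end{pmatrix}.$$
Then $b$ and $b^{-1}$ have nonnegative exponents, and
$$b^\dagger\circ a\circ b=\operatorname{diag}\big(a_{11},\ a_{22}-a_{21}\circ a_{11}^{-1}\circ a_{12}\big).$$
The second block is self-adjoint, with exponents at least $\lambda_1$. Induction on $n$ completes the proof. ∎

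The last lemma is a version for distributions of the obstruction noted in [3]. Its proof is the classical moment argument.

**Lemma 3.3.** *Let $u$ be a distribution supported in a compact interval $K$. If $I^\alpha u$ vanishes on an open interval to the right of $K$, then $u=0$.*

*Proof.* For $t>\max K$, the value of $u$ on the function $\tau\mapsto(t-\tau)^{\alpha-1}$ is analytic in $t$, and therefore vanishes identically. For large $t$,
$$(t-\tau)^{\alpha-1}=\sum_{j\ge0}\binom{\alpha-1}{j}(-\tau)^jt^{\alpha-1-j},$$
with convergence in $C^\infty$ near $K$. None of the binomial coefficients is zero. Hence $u$ annihilates all polynomials, and $u=0$. ∎

## 4 Generalized Legendre conditions for the fractional variational problem

### 4.1 The problem with fixed ends and the sector condition

Consider in $PC^\alpha$ the problem
$$(\mathrm P)\qquad J(x)\to\min,\qquad x(t_0)=c_0,\quad x(t_1)=c_1,$$
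under the hypothesis of [20, Theorem 4.2]:

**(H)** $x^0$ is a weak local minimizer, that is, a local minimizer in the norm of $PC^\alpha$. The function $L(t,x,y)$ and its first and second derivatives in $(x,y)$ are continuous near the closure of the graph of $(x^0,{}^cD^\alpha_{t_0+}x^0)$.

A weak local minimizer of a Bolza problem with any endpoint constraints is also one for (P) with its own end values. So our necessary conditions apply to all four problems of [20].

Let $T_1\subset(t_0,t_1)$ be the set of continuity points of ${}^cD^\alpha_{t_0+}x^0$. Let $P=L_{yy}$, $Q=(L_{y_jx_l})$ and $R=L_{xx}$, evaluated along $x^0$. For $u\in L^\infty([t_0,t_1],\mathbb C^n)$ put
$$q(u)=\int_{t_0}^{t_1}w\big[\langle Pu,u\rangle+2\operatorname{Re}\langle QI^\alpha u,u\rangle+\langle RI^\alpha u,I^\alpha u\rangle\big]dt .$$
Under (H),
$$q(u)\ge0\quad\text{whenever}\quad (I^\alpha u)(t_1)=0.\tag{3}$$
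For real continuous $u$, this is the nonnegativity of the second variation. A real bounded $u$ can be approximated boundedly and almost everywhere by continuous functions. Subtracting constants that tend to zero restores the constraint, and dominated convergence applies. Finally, $q(u)=q(\operatorname{Re}u)+q(\operatorname{Im}u)$.

Consequently, if $u_\varepsilon$ depends linearly on $\phi$, the form $\phi\mapsto q(u_\varepsilon)$ is nonnegative on a subspace of codimension at most $n$, as Lemma 3.1 requires. For a fixed point $\sigma$, we denote by $E_\varepsilon v$ the restriction of $v((t-\sigma)/\varepsilon)$ to $[t_0,t_1]$.

**Theorem 4.1.** *Let (H) hold. For almost every $t$ and every $z\in\mathbb C^n$:*

*1) if $P(t)z=0$, then $\langle Q(t)z,z\rangle\in\Sigma$;*

*2) if $P(t)z=0$ and $Q(t)^Tz=0$, then $\langle R(t)z,z\rangle\ge0$.*

*Proof.* 1) The orthogonal projector $Z(t)=\lim_{j\to\infty}(\mathrm{Id}+jP(t)^2)^{-1}$ onto $\ker P(t)$ is measurable. Let $\sigma\in T_1$ be a Lebesgue point of $Z$, and let $P(\sigma)z=0$. For $\phi\in\mathcal D$ put
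$$v_\varepsilon(\tau)=\phi(\tau)Z(\sigma+\varepsilon\tau)z,\qquad u_\varepsilon=E_\varepsilon v_\varepsilon .$$
The $v_\varepsilon$ are uniformly bounded, have a common compact support, and tend to $\phi z$ in every $L^p$ with $p<\infty$. Hence $I^\alpha v_\varepsilon\to zI^\alpha\phi$ pointwise, and $|I^\alpha v_\varepsilon(\tau)|\le C(1+|\tau|)^{\alpha-1}$. For small $\varepsilon$ we have $I^\alpha u_\varepsilon=\varepsilon^\alpha E_\varepsilon I^\alpha v_\varepsilon$ on $[t_0,t_1]$.

The first term of $q(u_\varepsilon)$ is zero. The third, divided by $\varepsilon^{1+\alpha}$, is bounded in modulus by
$$C\int_{t_0}^{t_1}w(t)\,\varepsilon^{1-\alpha}(\varepsilon+|t-\sigma|)^{2\alpha-2}dt.$$
This tends to zero by dominated convergence, with majorant $w(t)|t-\sigma|^{\alpha-1}$. Passing to the limit in the second term gives
$$\varepsilon^{-1-\alpha}q(u_\varepsilon)\to\frac{w(\sigma)}\pi\int\operatorname{Re}\big[(i\xi)^{-\alpha}\langle Q(\sigma)z,z\rangle\big]|\hat\phi|^2d\xi .$$
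Lemma 3.1 with $\xi=\pm1$ proves 1).

2) Now let $Z$ project onto $\ker(P^2+QQ^T)$. Let $\sigma\in T_1$ be a Lebesgue point of $Z$, let $Z(\sigma)z=z$, and put $v_\varepsilon(\tau)=\phi'(\tau)Z(\sigma+\varepsilon\tau)z$. Fix $\chi\in\mathcal D$ with $\int\chi=1$, and set
$$\tilde v_\varepsilon=v_\varepsilon-\chi\int v_\varepsilon,\qquad h_\varepsilon=I^\alpha E_\varepsilon\tilde v_\varepsilon,\qquad B_\varepsilon(\phi)=\varepsilon^{-1-2\alpha}\int_{t_0}^{t_1}w\langle Rh_\varepsilon,h_\varepsilon\rangle\,dt .$$
If $\int v_\varepsilon=0$, then $B_\varepsilon(\phi)=\varepsilon^{-1-2\alpha}q(E_\varepsilon v_\varepsilon)$, because the first two terms of $q$ vanish. So $B_\varepsilon\ge0$ on a subspace of codimension at most $2n$.

As before, $I^\alpha\tilde v_\varepsilon\to zI^\alpha\phi'$ pointwise. Since $\tilde v_\varepsilon$ has mean zero, $|I^\alpha\tilde v_\varepsilon(\tau)|\le C(1+|\tau|)^{\alpha-2}$. The complement of a fixed small neighbourhood of $\sigma$ therefore contributes $O(\varepsilon^{3-2\alpha})$ to $B_\varepsilon(\phi)$. On that neighbourhood, dominated convergence in the variable $\tau$ gives
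$$B_\varepsilon(\phi)\to\frac{w(\sigma)}{2\pi}\langle R(\sigma)z,z\rangle\int|\xi|^{2-2\alpha}|\hat\phi|^2d\xi .$$
Lemma 3.1 proves 2). ∎

For $\alpha=1$ the inequality defining $\Sigma$ reads $\operatorname{Im}\zeta=0$, so 1) formally becomes Goh's symmetry condition.

**Example 4.1.** Take $n=2$, zero boundary values, $\kappa\ge0$, and
$$L=\langle Qx,y\rangle+\kappa|x|^2,\qquad Q=\begin{pmatrix}1&-\gamma\\ \gamma&1\end{pmatrix}.$$
The extremal $x^0=0$ satisfies the Legendre and Weierstrass conditions, and $\langle Qz,z\rangle>0$ for real $z\ne0$. However, $Q$ has eigenvalues $1\pm i\gamma$. By Theorem 4.1, $x^0$ is not a weak local minimizer if $|\gamma|>\cot\theta$, however large $\kappa$ is. If $\beta=1$ and $|\gamma|\le\cot\theta$, then $J\ge0$ by Plancherel's formula. So the angle of $\Sigma$ cannot be reduced.

### 4.2 Algebraic conditions of higher order

Put
$$S(t)=e^{-i\theta}Q(t)+e^{i\theta}Q(t)^T,\qquad \Pi(t,s)=P(t)+sS(t)+s^2R(t).$$

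**Definition 4.1.** For an integer $k\ge0$, condition $(L_k)$ holds at $t$ if $\Pi(t,s)\ge-Cs^{k+1}\mathrm{Id}$ for some $C$ and all small $s>0$.

Condition $(L_0)$ is the Legendre condition, and $(L_1)$ implies the sector condition. Let $P^+$ be the pseudoinverse of $P$. Testing $(L_2)$ on $z-sP^+Sz$ gives an inequality of Kelley type:
$$\langle Rz,z\rangle\ge\langle P^+Sz,Sz\rangle\qquad\text{if } Pz=0\text{ and }\langle Sz,z\rangle=0 .$$
Unlike its classical counterpart, it contains no time derivatives.

**Theorem 4.2.** *Let (H) hold, let $\sigma\in T_1$, and let $0\le k\le\lceil1/\alpha\rceil$. Suppose that for some matrix $P_1$, as $t\to\sigma$,*
$$\begin{gathered}P(t)=P(\sigma)+(t-\sigma)P_1+o(|t-\sigma|^{k\alpha}),\\ Q(t)=Q(\sigma)+o(|t-\sigma|^{(k-1)_+\alpha}),\qquad R(t)=R(\sigma)+o(|t-\sigma|^{(k-2)_+\alpha}).\end{gathered}\tag{4}$$
*Then $(L_k)$ holds at $\sigma$. In particular, $(L_{\lceil1/\alpha\rceil})$ holds at $\sigma$ if $P\in C^2$ and $Q,R\in C^1$ near $\sigma$.*

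For $k=0$ the relations (4) are automatic, and we recover [20, Theorem 4.2].

*Proof.* The bound on $k$ is equivalent to $k\alpha<1+\alpha$. In particular $k\alpha<2$ and $(k-1)\alpha<1$. Hence (4) also holds for $wP,wQ,wR$, with some matrix $\tilde P_1$ in place of $P_1$.

Suppose that $(L_k)$ fails. By Proposition 2.2(a), some eigenvalue of $\Pi(\sigma,s)$ equals $-cs^j+O(s^{j+1})$ with $j\le k$. Since (4) persists when $k$ is decreased, we may assume $j=k$. Let $z(s)=z_0+\dots+z_ks^k$ be the Taylor polynomial of the corresponding unit eigenvector. Then
$$\langle\Pi(\sigma,s)z(s),z(s)\rangle=-cs^k+O(s^{k+1}).\tag{5}$$

For $\phi\in\mathcal S_+$ define
$$\hat v_\varepsilon(\xi)=z\big((\varepsilon/\xi)^\alpha\big)\hat\phi(\xi),\qquad u_\varepsilon=E_\varepsilon v_\varepsilon .$$
In the Schwartz space, $v_\varepsilon=\phi z_0+O(\varepsilon^\alpha)$ and $I^\alpha v_\varepsilon$ is bounded. By rapid decay, for every $N$ we have $I^\alpha u_\varepsilon=\varepsilon^\alpha E_\varepsilon I^\alpha v_\varepsilon+O(\varepsilon^N)$ uniformly on $[t_0,t_1]$.

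Substitute $t=\sigma+\varepsilon\tau$ in $q(u_\varepsilon)$ and insert the expansions of $wP,wQ,wR$. The complement of a fixed neighbourhood of $\sigma$ contributes $O(\varepsilon^N)$ for every $N$. A remainder $o(|t-\sigma|^\gamma)$ produces a factor $o(\varepsilon^\gamma)$. The terms containing $Q$ and $R$ carry the additional factors $\varepsilon^\alpha$ and $\varepsilon^{2\alpha}$. Plancherel's formula thus gives
$$\frac{q(u_\varepsilon)}\varepsilon=\frac{w(\sigma)}{2\pi}\int\langle\Pi(\sigma,s)z(s),z(s)\rangle\Big|_{s=(\varepsilon/\xi)^\alpha}|\hat\phi|^2d\xi+\varepsilon\int\tau\langle\tilde P_1v_\varepsilon,v_\varepsilon\rangle\,d\tau+o(\varepsilon^{k\alpha}).\tag{6}$$

If $k\alpha<1$, the second term is $o(\varepsilon^{k\alpha})$. Then (5) yields
$$\varepsilon^{-1-k\alpha}q(u_\varepsilon)\to-\frac{c\,w(\sigma)}{2\pi}\int_0^\infty\xi^{-k\alpha}|\hat\phi|^2d\xi,\tag{7}$$
contrary to Lemma 3.1. In particular, the case $k=0$ shows that $P\ge0$ on $T_1$.

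Now let $k\alpha\ge1$. The function $w(t)\langle P(t)z_0,z_0\rangle$ is nonnegative near $\sigma$. It vanishes at $\sigma$ by (5) and is differentiable there by (4). So its derivative $\langle\tilde P_1z_0,z_0\rangle$ is zero. The second term of (6) is therefore $O(\varepsilon^{1+\alpha})=o(\varepsilon^{k\alpha})$, and we reach the contradiction (7) again. ∎

**Theorem 4.3.** *For every $0<\alpha<1$, $\beta>0$ and integer $k>\lceil1/\alpha\rceil$ there is a problem (P) with a $C^\infty$ integrand, quadratic in $(x,y)$, for which $x^0=0$ is the unique global minimizer and $(L_k)$ fails at every interior point.*

*Proof.* Write $k=2p+\nu$ with $\nu\in\{0,1\}$. Take $[t_0,t_1]=[0,1]$, zero boundary values, and $x=(x_0,\dots,x_p)$ with $x_l\in\mathbb R^2$. Let $G$ be the rotation of $\mathbb R^2$ through the angle $\pi/2-\theta$. Put $\Lambda_0=|y_p|^2$, $\Lambda_1=\langle x_p,y_p\rangle$, $\rho(t)=e^{-1/(1-t)}$, and, for $\delta>0$,
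$$\Lambda=\langle Gx_0,y_0\rangle+\sum_{l=1}^p|y_l-x_{l-1}|^2-\delta\Lambda_\nu,\qquad L=\frac{\rho(t)}{w(t)}e^{-2t}\Lambda .$$
This integrand is smooth up to $t=1$. For $x=I^\alpha y$ we have
$$J(x)=\int_0^1(-\rho'(T))J_T\,dT,\qquad J_T=\int_0^Te^{-2t}\Lambda\,dt .$$

Write $[f]_\gamma=\|e^{-t}f\|_{-\gamma/2}$. This quantity is nonincreasing in $\gamma$, and $[I^af]_\gamma=[f]_{\gamma+2a}$ by Proposition 2.1. Let $f_0=y_0$ and $f_l=y_l-x_{l-1}$ on $[0,T]$, extended by zero.

The matrix $G$ is normal, with eigenvalues $e^{\pm i(\pi/2-\theta)}$, and
$$\operatorname{Re}\frac{e^{\pm i(\pi/2-\theta)}}{(1+i\xi)^{\alpha}}\ge\frac{\sin\big(\alpha(\pi/2-\arctan|\xi|)\big)}{|1+i\xi|^{\alpha}}\ge\frac{\alpha}{|1+i\xi|^{1+\alpha}} .$$
Hence
$$\int_0^Te^{-2t}\langle Gx_0,y_0\rangle\,dt\ge\alpha[f_0]_{1+\alpha}^2 .$$
On $[0,T]$ the function $y_p$ coincides with $F=\sum_{l=0}^pI^{(p-l)\alpha}f_l$. By Plancherel's formula and Proposition 2.2(b),
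$$\int_0^Te^{-2t}\Lambda_\nu\,dt\le[\mathbf 1_{[0,T]}F]_{\nu\alpha}^2\le C[F]^2_{\nu\alpha}\le C'\Big([f_0]_{k\alpha}^2+\sum_{l\ge1}[f_l]_0^2\Big),$$
with $C'$ independent of $T$. Since $k\alpha\ge1+\alpha$, for small $\delta$ we obtain
$$J_T\ge\frac\alpha2\Big([f_0]^2_{1+\alpha}+\sum_{l\ge1}[f_l]_0^2\Big).$$
Thus $J(x)>0$ for $x\ne0$.

Now let $\omega=se^{-i\theta}$. Up to a positive factor depending on $t$, $\langle\Pi(t,s)z,z\rangle$ is the Hermitian extension of $\Lambda$ evaluated at $(x,y)=(\omega z,z)$. Choose a unit vector $\zeta\in\mathbb C^2$ with $G\zeta=e^{-i(\pi/2-\theta)}\zeta$, and put $z=(\zeta,\omega\zeta,\dots,\omega^p\zeta)$. All terms of $\Lambda$ vanish except the last, which equals $-\delta s^k\cos(\nu\theta)$. So $(L_k)$ fails. ∎

**Remark 4.1.** Take the same integrand with $2\le k\le\lceil1/\alpha\rceil$. At $(\omega z,z)$ the first term of $\Lambda$ is nonnegative, and
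$$|\Lambda_\nu|\le C\Big(s^k|z_0|^2+\sum_{l\ge1}|z_l-\omega z_{l-1}|^2\Big)\qquad(s\le1).$$
For small $\delta$, therefore, $(L_{k-1})$ holds while $(L_k)$ fails. Together with Example 4.1, this shows that each condition in Theorem 4.2 rejects extremals that pass all the preceding ones.

### 4.3 The condition at the final point

The weight $w$ does not enter the preceding conditions, but it matters at $t_1$. Put
$$\mu=\frac{\beta-\alpha}2,\qquad M(\xi)=\frac{\Gamma(\mu+i\xi)}{\Gamma(\mu+\alpha+i\xi)} .$$

**Theorem 4.4.** *Let (H) hold and let $z\in\mathbb C^n$. Suppose that some bounded measurable $\zeta$ satisfies $\zeta(t)\to z$ and $\langle P(t)\zeta(t),\zeta(t)\rangle=o((t_1-t)^\alpha)$ as $t\to t_1$. Then $Q_z:=\langle Q(t_1)z,z\rangle$ satisfies*
$$\operatorname{Re}[M(\xi)Q_z]\ge0\qquad\text{for all real }\xi\ne0.\tag{8}$$
*In particular:*

*1) if $\beta>\alpha$, then $Q_z\in\Sigma$, and for $\beta<1$ it lies in a strictly narrower sector depending only on $\alpha$ and $\beta$;*

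*2) if $\beta=\alpha$, then $Q_z$ is real and nonnegative;*

*3) if $\beta<\alpha$, then $Q_z=0$.*

The hypothesis holds for every $z\in\ker P(t_1)$ if $P$ has constant rank on some $[t_1-\delta,t_1]$, or if $P$ is Hölder continuous at $t_1$ with exponent greater than $\alpha$.

*Proof.* For $\phi\in\mathcal D$ put $f=\phi'+\mu\phi$ and
$$u_\varepsilon(t)=e^{(\alpha+\beta)\tau/2}f(\tau)\zeta(t),\qquad t=t_1-\varepsilon e^{-\tau}.$$
These functions are uniformly bounded and vanish for $t_1-t>C\varepsilon$. So the first term of $q(u_\varepsilon)$ is $o(\varepsilon^{\alpha+\beta})$, and the third is $O(\varepsilon^{2\alpha+\beta})$.

The change of variable gives $w\,dt=\varepsilon^\beta e^{-\beta\tau}d\tau$ and, uniformly for $\tau\in\operatorname{supp}f$,
$$(I^\alpha u_\varepsilon)(t)=\varepsilon^\alpha e^{\mu\tau}\big[(\Psi*f)(\tau)z+o(1)\big],\qquad \Psi(\tau)=\frac{(1-e^{-\tau})^{\alpha-1}e^{-\mu\tau}}{\Gamma(\alpha)}\mathbf 1_{\tau>0}.$$
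Therefore $\varepsilon^{-\alpha-\beta}q(u_\varepsilon)\to2\operatorname{Re}[Q_z\,(\Psi*f,f)]$.

Write $\Psi=e^{-\mu\tau}\mathbf 1_{\tau>0}/\Gamma(\alpha)+\Psi_1$. Since $\mu>-1$, the function $\Psi_1$ is integrable, and $\Psi*f=\phi/\Gamma(\alpha)+\Psi_1*f$. For $\mu>0$, Euler's beta integral gives
$$\hat\Psi_1(\xi)=M(\xi)-\frac1{\Gamma(\alpha)(\mu+i\xi)} .$$
By analytic continuation in $\mu+i\xi$, this holds for all $\mu>-1$ and $\xi\neq0$. Thus $\widehat{\Psi*f}=M\hat f$, and
$$\varepsilon^{-\alpha-\beta}q(u_\varepsilon)\to\frac1\pi\int(\mu^2+\xi^2)\operatorname{Re}[M(\xi)Q_z]\,|\hat\phi|^2d\xi .$$

The expansion of a ratio of gamma functions [14] gives
$$M(\xi)=(i\xi)^{-\alpha}\Big(1+\frac{i\alpha(\beta-1)}{2\xi}+O(\xi^{-2})\Big),\qquad \xi\to\pm\infty .$$
So Lemma 3.1 applies and proves (8). Letting $\xi\to\pm\infty$ shows that $Q_z\in\Sigma$ in all cases.

If $\beta<1$, then $\arg M(\xi)<-\theta$ for large $\xi>0$. Since $M(-\xi)=\overline{M(\xi)}$, this proves 1).

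If $\beta=\alpha$, then $|\xi|M(\xi)\to\mp i/\Gamma(\alpha)$ as $\xi\to0\pm$. Hence $\operatorname{Im}Q_z=0$, which proves 2).

If $\beta<\alpha$, then $-1/2<\mu<0$ and $M(0)<0$. Hence $\operatorname{Re}Q_z\le0$, and $Q_z\in\Sigma$ forces $Q_z=0$. ∎

**Example 4.2.** Let $\kappa\ge0$ and
$$J(x)=\int_0^1(1-t)^{\beta-1}\big[x\,{}^cD^\alpha_{0+}x+\kappa x^2\big]dt,\qquad x(0)=x(1)=0 .$$
Along $x^0=0$ we have $\Pi=2s\cos\theta+2\kappa s^2>0$, so every $(L_k)$ holds. Nevertheless, by Theorem 4.4, $x^0$ is not a weak local minimizer when $\beta<\alpha$.

When $\beta\ge\alpha$ it is a global minimizer. Indeed, Alikhanov [2] proved that $2x\,{}^cD^\alpha_{0+}x\ge{}^cD^\alpha_{0+}(x^2)$ for absolutely continuous $x$. For $x=I^\alpha u$ with $u\in C^1$, this gives $2J(x)\ge\Gamma(\beta)(I^{\beta-\alpha}x^2)(1)\ge0$. The general case follows by approximation.

### 4.4 Conditions of all orders and their completeness

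Beyond the range of Theorem 4.2, derivatives of the coefficients must be taken into account. Let $P=P^T$, $Q$ and $R=R^T$ be real and smooth on an open subinterval of $(t_0,t_1)$. With $\omega=e^{-i\theta}\xi^{-\alpha}$, form the self-adjoint series
$$a=wP+wQ\,\omega+\omega^\dagger\circ(wQ^T)+\omega^\dagger\circ(wR\,\omega).\tag{9}$$
The part of $a$ containing no $t$-derivatives is $w\Pi(t,\xi^{-\alpha})$.

**Definition 4.2.** An open interval $U$ is *regular* if the series (9) has a reduction (2) on $U$. The functions $g_1,\dots,g_r$ are the *Legendre coefficients* of this reduction.

By Lemma 3.2, regular intervals cover a dense open subset of any interval of smoothness. Its proof computes each $g_j$ from finitely many derivatives of $wP,wQ,wR$.

**Theorem 4.5.** *Let $U$ be a regular interval, with any reduction (2).*

*1) If $P,Q,R$ come from a function $x^0$ satisfying (H), then*
$$g_1>0,\ \dots,\ g_r>0\quad\text{on }U.\tag{10}$$

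*2) Conversely, suppose that $r=n$ and (10) holds, and let $K\subset U$ be any compact interval. Then there is a $C^\infty$ integrand, quadratic in $(x,y)$, whose second derivatives equal $P,Q,R$ for $t\in K$, and for which $x^0=0$ is the unique global minimizer of (P) with zero boundary values.*

*Proof.* For $u\in C_c^\infty(U)$ we have $q(u)=(Au,u)$, where
$$A=wP+wQI^\alpha+(I^\alpha)^*wQ^T+(I^\alpha)^*wRI^\alpha .$$
By Proposition 2.1, $I^\alpha$ differs from $\operatorname{Op}(\omega)$ by an operator with smooth kernel. If $\chi\in C_c^\infty(U)$ equals $1$ near a compact set, then the kernel of $(I^\alpha)^*(1-\chi)wRI^\alpha$ is smooth when both variables are near that set, because $wR$ is integrable. Hence $A-\operatorname{Op}(a)$ has a smooth kernel on $U\times U$. On functions supported in a fixed compact set, a smooth kernel contributes $O(\|u\|_{-N}^2)$ for every $N$. Fix $N>\lambda_r/2$.

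1) Since $g_j$ has no zeros, it suffices to exclude $g_j<0$. Fix a nondegenerate compact interval $K\subset U$. For scalar $v\in C_c^\infty(K)$ put $u=\operatorname{Op}(b)(ve_j)$, where $e_j$ is the $j$th basis vector. By (2), and by (1) applied to $-d_j$,
$$q(u)\le-c\|v\|^2_{-\lambda_j/2}+C\|v\|_{-N}^2 .$$
On functions supported in $K$, the embedding $H^{-\lambda_j/2}\subset H^{-N}$ is compact. So the right side is negative definite on a subspace of finite codimension in $C_c^\infty(K)$. That subspace contains some $v\ne0$ with $(I^\alpha u)(t_1)=0$, contrary to (3).

2) Choose real $\psi_0,\psi,\chi\in C_c^\infty(U)$ such that $\psi_0=1$ near $K$, $\psi=1$ near $\operatorname{supp}\psi_0$, and $\chi=1$ on an open interval containing $\operatorname{supp}\psi$. From now on, $q$ and $A$ refer to the coefficients $\chi P,\chi Q,\chi R$. Fix $T<t_1$ to the right of $\operatorname{supp}\chi$. Then $q(u)$ depends only on the restriction of $u$ to $[t_0,T]$, and $A$ is bounded on $L^2(t_0,T)$.

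Let $\lambda=\lambda_n$. For smooth $u$ supported in a small compact neighbourhood of $\operatorname{supp}\psi$, put $v=\operatorname{Op}(b^{-1})u$. By (2) and (1),
$$q(u)\ge c\|v\|^2_{-\lambda/2}-C\|u\|^2_{-N}.$$
Since $\operatorname{Op}(b)$ has order at most zero, $\|u\|_{-\lambda/2}\le C\|v\|_{-\lambda/2}+C\|u\|_{-N}$. By density, we obtain for all $u\in L^2(t_0,T)$
$$q(\psi u)\ge c\|\psi u\|^2_{-\lambda/2}-C\|u\|_{-N}^2.\tag{11}$$

Take a smooth $\eta\ge0$ on $\mathbb R$ whose zero set is $K$, and put
$$\Phi(u)=\int_{t_0}^Tw\eta\,\big(|u|^2+|I^\alpha u|^2\big)dt,\qquad \tilde u=(1-\psi)u .$$
Then $\|\tilde u\|_0^2+\|(\psi-\psi_0)u\|_0^2\le C\Phi(u)$. The supports of $\psi_0$ and $1-\psi$ are disjoint, and the kernel of $A$ is smooth off the diagonal. Therefore
$$|(A\psi u,\tilde u)|\le|(A\psi_0u,\tilde u)|+C\Phi(u)\le C\|u\|_{-N}\|\tilde u\|_0+C\Phi(u).$$
Also $|q(\tilde u)|\le C\Phi(u)$. Together with (11), these bounds give
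$$q(u)\ge c\|u\|^2_{-\lambda/2}-C\|u\|^2_{-N}-C\Phi(u),\qquad u\in L^2(t_0,T).\tag{12}$$

We claim that, for some $\kappa\in\mathbb N$, $q(u)+\kappa\Phi(u)>0$ for all nonzero $u\in L^2(t_0,T)$. Otherwise there are $u_\kappa$ with $\|u_\kappa\|_{-N}=1$ and $q(u_\kappa)+\kappa\Phi(u_\kappa)\le0$. By (12), they are bounded in $H^{-\lambda/2}$ and $\Phi(u_\kappa)\to0$. A subsequence converges in $H^{-N}$ to a distribution $u\ne0$.

The supports lie in a fixed compact set, so $I^\alpha u_\kappa\to I^\alpha u$ in the sense of distributions along this subsequence. Since $\Phi(u_\kappa)\to0$, the distribution $u$ is supported in $K$, and $I^\alpha u=0$ on $(\max K,T)$. This contradicts Lemma 3.3 and proves the claim.

With this $\kappa$, put
$$L=\frac{\chi(t)}2\big(\langle Py,y\rangle+2\langle Qx,y\rangle+\langle Rx,x\rangle\big)+\frac{\kappa\,\eta(t)}2\big(|x|^2+|y|^2\big).$$
Its second derivatives on $K$ are $P,Q,R$. For $x=I^\alpha u\neq0$,
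$$2J(x)\ge q(u)+\kappa\Phi(u)+\kappa\int_T^{t_1}w\eta|u|^2dt>0 .\qquad∎$$

**Remark 4.2.** By part 2), when $r=n$ there is no further necessary condition that can be expressed through $P,Q,R$ on a compact subinterval of $U$. For $\alpha=1$ part 2) is false, since $K$ may contain a pair of conjugate points.

**Example 4.3.** Take $n=2$, zero boundary values and $L=\rho(t)\langle Gx,y\rangle$. Here $G$ is the rotation from Theorem 4.3, and $\rho$ is smooth on $[t_0,t_1]$ and positive inside. Along $x^0=0$ we have $\Pi(t,s)\ge0$ for all $s>0$, so every $(L_k)$ holds.

Let $W=w\rho$. In an orthonormal eigenbasis of $G$, the series (9) is
$$\operatorname{diag}\big(2\sin(\pi\alpha)\,W\xi^{-\alpha}+\cdots,\ \ -\alpha W'\xi^{-1-\alpha}+\cdots\big).$$
By Theorem 4.5, $W'\le0$ is necessary for a weak local minimum.

It is also sufficient for a global minimum. By Plancherel's formula, $\int_{t_0}^T\langle GI^\alpha u,u\rangle\,dt\ge0$ for every $T$. A nonnegative nonincreasing $W$ is a positive superposition of the indicators of the intervals $[t_0,T]$, so $J\ge0$.

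## 5 Conclusion

The fractional Legendre condition is the first of the algebraic conditions $(L_k)$, and $\lceil1/\alpha\rceil$ is the exact order up to which they are necessary. The sector condition holds almost everywhere with no additional smoothness. The relation between $\alpha$ and $\beta$, which affects the Euler–Lagrange equation in [20], also governs a second-order condition at the final point. For smooth coefficients, the inequalities (10) give the conditions of all orders on a dense open set, and they are locally complete when $r=n$. When $r<n$ they remain necessary, but we have not proved a converse.
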